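\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cyc}{\operatorname{cyc}}
\newtheorem*{lemma}{Lemma}
\begin{document}

\title{Particle Swaps and the Moments of the Embedded Gaussian Unitary Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the formulas of Small and M\"uller for the fourth, sixth and eighth moments of the average level density of the embedded Gaussian Unitary Ensemble. They concern $m$ fermions or bosons with a random $k$-body interaction, when the number of single-particle states tends to infinity at fixed $m$ and $k$. We write each Wick contraction as two swaps between the particles and an auxiliary register. A moment then becomes a sum over permutations, of which only the identity survives in the limit. One cancellation argument evaluates every diagram of every order: its weight is the probability that random sets of $k$ particles, one for each contraction, are disjoint whenever the contractions cross. The same rule was recently found for Kikuchi matrices by counting walks. The present argument needs no classification of walks, and it covers fermionic signs and bosonic multiple occupancy.
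\end{abstract}
\maketitle

\noindent\textit{Introduction.~}A matrix from one of the classical Gaussian ensembles couples all pairs of basis states, whereas a physical interaction moves only a few particles at a time. The embedded ensembles of Mon and French \cite{mon} respect this restriction by letting a random $k$-body operator act on $m\ge k$ particles in $l$ single-particle states. Their level density is semicircular at $k=m$ and approaches a Gaussian in dilute systems of many particles. Its moments describe the passage between these shapes.

Benet, Rupp and Weidenm\"uller \cite{brw} computed the fourth moment of the embedded Gaussian Unitary Ensemble (GUE) by an eigenvector expansion. Small and M\"uller \cite{letter,long} obtained the fourth, sixth and eighth moments for $l\to\infty$ at fixed $m$ and $k$. They did so by finding, diagram by diagram, the overlaps of many-particle states that give the highest power of $l$. Tall and Tomsovic \cite{tall} have treated all moments in a different, double-scaled limit in which $m$ and $k$ grow as well.

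The work closest to ours is that of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{kikuchi} on Gaussian Kikuchi matrices. These resemble the embedded ensembles but have neither exchange signs nor multiply occupied states. Theorem 3.2 and Lemma 2.8 of that paper give for them the rule stated in (\ref{eq:rule}) below. The proof there expands the trace in closed walks and sorts the walks by the number of new indices they visit. The dominant walks are described by means of labelled slots, and the others are bounded separately. The same rule governs random operators on distinguishable particles \cite{heaps,cc}, and counting the particles left available to a contraction is an idea going back to \cite{mon}.

We therefore claim no novelty for the rule or for the slots. Our contribution is a shorter proof, which applies directly to fermions and bosons. Giving each contraction its own register turns the whole sum over states into the number of fillings left unchanged by a permutation. The power of $l$ is then visible at once, and it only remains to decide when a product of swaps is the identity. The argument extends the familiar cycle counting for the GUE \cite{nica}, and for $m=k=1$ the cancellation we use is the one behind Biane's permutation model of the semicircle law \cite{biane}. Beyond Wick's theorem and elementary identities we quote only the classical count of chord diagrams by crossings.

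\noindent\textit{The Embedded GUE.~}Fix integers $0\le k\le m$. We begin with $m$ fermions, whose state space has dimension $N=\binom lm$. For a tuple $\bi=(i_1,\ldots,i_k)$ of single-particle states, or levels, write $a_{\bi}=a_{i_k}\cdots a_{i_1}$. The potential is
\begin{equation}\label{eq:V}
V_k=\sum_{\bj,\bi}v_{\bj\bi}\,a_{\bj}^\dagger a_{\bi},\qquad
\overline{v_{\bj\bi}v_{\bj'\bi'}}=\delta_{\bj\bi'}\delta_{\bi\bj'},
\end{equation}
where the tuples are strictly increasing and the $v_{\bj\bi}=v_{\bi\bj}^*$ are centred and jointly Gaussian. Odd moments vanish by the symmetry $v\to-v$. We seek the limits of
\begin{equation}\label{eq:beta}
\beta_{2n}=\frac{N^{-1}\tr\overline{V_k^{2n}}}{\big(N^{-1}\tr\overline{V_k^{2}}\big)^n}
\end{equation}
as $l\to\infty$. Constants in $O(\cdot)$ may depend on $m$, $k$ and $n$.

Wick's theorem gives $\overline{V_k^{2n}}=\sum_\pi W_\pi$, where $\pi$ runs over the pairings of the $2n$ factors. We draw $\pi$ as $n$ chords of a circle. Reading the factors in the order in which they act, we say that a chord \emph{opens} at its first end and \emph{closes} at its second. Each chord $c$ carries two tuples $\bi_c,\bj_c$, and
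\begin{equation}\label{eq:W}
W_\pi=\frac1{k!^{2n}}\sum_{\{\bi_c,\bj_c\}}\cdots
\underbrace{a_{\bi_c}^\dagger a_{\bj_c}}_{c\text{ closes}}\cdots
\underbrace{a_{\bj_c}^\dagger a_{\bi_c}}_{c\text{ opens}}\cdots .
\end{equation}
Here we have let the tuples range over all of $\{1,\ldots,l\}^k$ and divided by the number of orderings. This is allowed because reordering a tuple multiplies both ends of its chord by the same sign, and a tuple with a repeated entry contributes zero.

We keep the particles in $m$ numbered \emph{slots}. For any word $x\in\{1,\ldots,l\}^m$ let $|x\rangle=a_{x_1}^\dagger\cdots a_{x_m}^\dagger|0\rangle$. Then
\begin{gather}
\tr X=\frac1{m!}\sum_x\langle x|X|x\rangle,\quad
\langle x|y\rangle=\sum_{\sigma}\sgn(\sigma)\,\delta_{x,\sigma y},\label{eq:trace}\\
a_{\bj}^\dagger a_{\bi}|x\rangle=\sum_S\delta_{\bi,x_S}\,|x^{S\to\bj}\rangle.\label{eq:hop}
\end{gather}
In (\ref{eq:trace}) $\sigma$ runs over the permutations of the slots. In (\ref{eq:hop}) $S$ runs over ordered $k$-tuples of distinct slots, $x_S$ is the content of these slots, and $x^{S\to\bj}$ is the word obtained by overwriting that content with $\bj$. To check (\ref{eq:hop}), anticommute $a_{\bi}$ to the right. The term in which it removes the slots $S$ carries the sign of moving those slots to the front. Moving the operators in $a_{\bj}^\dagger$ back into the vacated slots produces this sign a second time, so no sign remains.

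Now apply (\ref{eq:hop}) to every factor of (\ref{eq:W}). Each chord $c$ selects slots $S_c$ when it opens and slots $T_c$ when it closes. Give $c$ a \emph{register} of $k$ further positions, initially holding $\bj_c$, so that there are $M=m+nk$ positions in all. When $c$ opens, the Kronecker delta fixes $\bi_c$ to be the content of $S_c$, and these slots receive $\bj_c$. We record this by swapping the register with $S_c$, entry by entry. When $c$ closes, the slots $T_c$ receive $\bi_c$, so we swap the register with $T_c$. This time the delta demands that the register end up holding $\bj_c$ again. Finally, the overlap in (\ref{eq:trace}) demands that the slots hold $x$ again after they have been permuted by $\sigma$.

Let $w$ be the product of these $2n$ swaps. It is a permutation of the $M$ positions and depends only on $\pi$ and the $S_c,T_c$. Taken together, the deltas say that the filling $(x,\bj_1,\ldots,\bj_n)$ of the positions by levels is unchanged by $\sigma w$. Such a filling amounts to a choice of one level for each cycle of $\sigma w$. Hence, exactly,
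\begin{equation}\label{eq:exact}
\tr W_\pi=\frac1{m!\,k!^{2n}}\sum_{\sigma,\{S_c,T_c\}}\sgn(\sigma)\;l^{\cyc(\sigma w)},
\end{equation}
where $\cyc$ counts cycles, including fixed points.

The range of this sum does not depend on $l$. A term is of order $l^M$ if $\sigma w$ is the identity, and is $O(l^{M-1})$ otherwise. Since $\sigma$ moves only slots, $\sigma w$ can be the identity only if $w$ fixes every register position.

\begin{lemma}
The permutation $w$ fixes every register position if and only if every chord $c$ satisfies
\begin{equation}\label{eq:cond}
T_c=S_c,\qquad S_c\cap S_d=\emptyset\ \text{ for all $d$ crossing $c$}.
\end{equation}
In that case $w$ is the identity.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Let $c$ be the chord that closes first. Only openings occur between its ends, and they belong precisely to the chords $d$ that cross $c$. Place $k$ different cards in the register of $c$. The opening of $c$ moves them to $S_c$. If some $S_d$ meets $S_c$, a card passes into another register and is still there when $c$ closes, so $c$ does not get it back. If no $S_d$ meets $S_c$, the cards stay where they are, and $c$ gets them back in the right order exactly when $T_c=S_c$. Thus $w$ fixes the positions of this register if and only if $c$ satisfies (\ref{eq:cond}). When it does, the two swaps of $c$ are equal and commute with all swaps between them, so they cancel. Delete $c$ and apply the induction hypothesis.
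\end{proof}

In the leading terms of (\ref{eq:exact}) both $w$ and $\sigma$ are therefore the identity, and the sign is $+1$. To count these terms, assign to the chords independent, uniformly random $k$-subsets of the $m$ slots. Let $p(\pi)$ be the probability that any two crossing chords receive disjoint sets. Each set can be ordered in $k!$ ways, so there are $[k!\binom mk]^np(\pi)$ leading terms, and
\begin{equation}\label{eq:lead}
\tr W_\pi=\frac{l^m}{m!}\left[\binom mk\frac{l^k}{k!}\right]^n\big(p(\pi)+O(l^{-1})\big).
\end{equation}
We have $N=(l^m/m!)(1+O(l^{-1}))$, and the case $n=1$ of (\ref{eq:lead}) supplies the denominator of (\ref{eq:beta}). All prefactors cancel, leaving for every $n$
\begin{equation}\label{eq:rule}
\boxed{\ \beta_{2n}=\sum_\pi p(\pi)+O(l^{-1}).\ }
\end{equation}

The probability that a random $k$-set avoids $r$ given disjoint $k$-sets is
\begin{equation}\label{eq:q}
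q_r=\binom{m-rk}{k}\Big/\binom mk,
\end{equation}
where $\binom ab=0$ unless $0\le b\le a$. Of the three pairings of four points, two have no crossing and one has a single crossing. The fourth moment $\kappa=\beta_4$ thus satisfies
\begin{equation}\label{eq:four}
\lim_{l\to\infty}\kappa=2+q_1 .
\end{equation}

For bosons (\ref{eq:trace}) and (\ref{eq:hop}) hold with $\sgn(\sigma)$ replaced by $1$, and $N=\binom{l+m-1}{m}$ has the same leading behaviour. Two definitions of the potential are in use. That of \cite{asaga} allows repeated entries in $\bi$ and $\bj$, and divides $a_{\bi}$ by $(\prod_t n_t!)^{1/2}$, where the $n_t$ are the multiplicities in $\bi$. Such a tuple has $k!/\prod_t n_t!$ orderings. So (\ref{eq:W}) is unchanged, and (\ref{eq:exact}) holds without the sign.

The definition of Small and M\"uller \cite{letter,long} retains the strictly increasing tuples of (\ref{eq:V}). Then only tuples without repetitions occur in (\ref{eq:W}). This discards some of the fillings counted by $l^{\cyc(\sigma w)}$, but none that consists of $M$ different levels. A term with $\sigma w$ equal to the identity therefore still counts $l^M+O(l^{M-1})$ fillings, and every other term still counts at most $l^{M-1}$. Hence (\ref{eq:lead}) and (\ref{eq:rule}) hold for bosons under either definition. For the first definition this confirms an expectation stated in \cite{long}.

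\noindent\textit{The Sixth and Eighth Moments.~}The weight $p(\pi)$ depends only on the \emph{crossing graph}, whose vertices are the chords and whose edges join chords that cross. Suppose that a vertex has $r$ neighbours and that they are all adjacent to one another. Whenever the conditions among the other vertices hold, these neighbours have disjoint sets. The vertex can therefore be deleted at the cost of a factor $q_r$. Repeating this step gives all the weights in Table~\ref{tab} except that of the square.

\begin{table}[t]
\caption{\label{tab}All crossing graphs on at most four vertices, with isolated vertices omitted. The last three columns give the number of pairings with each type of graph.}
\begin{ruledtabular}
\begin{tabular}{cllccc}
edges & graph & $p(\pi)$ & $n=2$ & $n=3$ & $n=4$\\ \hline
0 & empty & $1$ & 2 & 5 & 14\\
1 & forest & $q_1$ & 1 & 6 & 28\\
2 & forest & $q_1^2$ & & 3 & 28\\
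3 & tree & $q_1^3$ & & & 12\\
3 & triangle & $q_1q_2$ & & 1 & 8\\
4 & triangle with a tail & $q_1^2q_2$ & & & 8\\
4 & square & $Q$ & & & 2\\
5 & square with a diagonal & $q_1q_2^2$ & & & 4\\
6 & complete & $q_1q_2q_3$ & & & 1
\end{tabular}
\end{ruledtabular}
\end{table}

The number of pairings with a given number $\mathrm{cr}(\pi)$ of crossings is given by the Touchard--Riordan formula \cite{touchard},
\begin{equation*}
\sum_\pi z^{\mathrm{cr}(\pi)}=\frac1{(1-z)^n}\sum_{t=-n}^n(-1)^t\binom{2n}{n+t}z^{t(t-1)/2}.
\end{equation*}
Its coefficients are $5,6,3,1$ for $n=3$ and $14,28,28,20,10,4,1$ for $n=4$. For $n=3$ the number of crossings determines the weight, so the sixth moment $h=\beta_6$ satisfies
\begin{equation}\label{eq:six}
\lim_{l\to\infty}h=5+6q_1+3q_1^2+q_1q_2 .
\end{equation}

For $n=4$ only the counts $20$ and $10$ have to be split. If the graph is a triangle and an isolated vertex, the three crossing chords lie on one side of the fourth. That chord joins neighbouring points of the circle, which it can do in $8$ ways, and the other three chords are then determined. This gives $20=8+12$. If the graph is a square, two non-crossing chords are both crossed by two other non-crossing chords. The diagram is then the figure \#, that is, a rotation of $(14)(58)(27)(36)$. It has $2$ distinct rotations, which gives $10=2+8$.

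It remains to find the weight $Q$ of the square. It is zero for $m<2k$, so let $u=m-2k\ge0$, and call the four sets $A,B,C,D$ in cyclic order. The sets $A$ and $B$ are disjoint with probability $q_1$. To avoid $B$, the set $C$ must take some number $s$ of the $u$ slots outside $A\cup B$, together with $k-s$ slots of $A$. Then $D$ must avoid the $k+s$ slots of $A\cup C$. Hence
\begin{align}
Q&=q_1\binom mk^{-2}\sum_s\binom us\binom ks\binom{u+k-s}{k}\nonumber\\
&=q_1\binom mk^{-2}\sum_{s,t}\binom us\binom ts\binom kt\binom ut\nonumber\\
&=q_1\binom mk^{-2}\sum_t\binom{u+t}{t}\binom kt\binom ut .
\end{align}
The second line uses Vandermonde's identity $\binom{u+k-s}{k}=\sum_t\binom ut\binom{k-s}{k-t}$ and $\binom ks\binom{k-s}{k-t}=\binom kt\binom ts$. The third sums over $s$, again by Vandermonde's identity. Setting $t=k-\alpha$ and using $\binom{m-k-\alpha}{k-\alpha}=\binom{m-k}{k}\binom k\alpha/\binom{m-k}{\alpha}$ brings this to the form found in \cite{letter},
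\begin{equation}\label{eq:Q}
Q=\frac{\binom{m-k}{k}^2}{\binom mk^3}\sum_{\alpha=0}^k
\frac{\binom k\alpha^2\binom{m-2k}{k-\alpha}}{\binom{m-k}{\alpha}}\qquad(m\ge2k).
\end{equation}
Adding up Table~\ref{tab}, we obtain for the eighth moment $\tau=\beta_8$
\begin{align}\label{eq:eight}
\lim_{l\to\infty}\tau={}&14+28q_1+28q_1^2+12q_1^3+8q_1q_2\nonumber\\
&+8q_1^2q_2+4q_1q_2^2+q_1q_2q_3+2Q .
\end{align}
Equations (\ref{eq:four}), (\ref{eq:six}) and (\ref{eq:eight}) are the three formulas of Small and M\"uller.

\noindent\textit{Conclusions.~}For fixed $m$ and $k$ and $l\to\infty$, every moment of the embedded GUE follows from one count of cycles and one cancellation of swaps. Fermions and bosons have the same limits because the only slot permutation that survives is the identity.

The transition described in \cite{letter} can be read off from (\ref{eq:rule}) at all orders. If $m<2k$, no two $k$-sets are disjoint. Only non-crossing pairings then contribute, and the limits are the Catalan numbers, the moments of the semicircle. On the other hand, two random $k$-sets meet with probability at most $k^2/m$, so that $p(\pi)\ge1-\binom n2k^2/m$. The limits therefore equal the Gaussian values $(2n-1)!!$ at $k=0$, and approach them for each fixed $n$ as $k^2/m\to0$.

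Between these extremes, a diagram whose only crossings are those of $r$ mutually crossing chords contributes exactly when $m\ge rk$. New terms thus enter the $2n$th moment at $m=2k,3k,\ldots,nk$. Table~\ref{tab} shows that there are no other thresholds for $n\le4$, the cases computed in \cite{letter}. For $n\ge5$ there can be more. The crossing graph of $(1,4)(3,6)(5,8)(7,10)(9,2)$ is a pentagon. A slot can belong to at most two of its five sets, so it needs $m\ge5k/2$. For even $k$ this also suffices: take five disjoint blocks of $k/2$ slots, and give the $c$th chord the blocks $2c$ and $2c+1$ modulo $5$.

\end{document}
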